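# A Short Proof of the Central Limit Theorem for Logistic Regression without Individual Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Li, Bao and Li (2021) fit a logistic regression for HIV recency by combining an unlabeled survey with a labeled contingency table. Their main theorem states that the estimator is consistent, and that its error is a fixed linear function of two asymptotically independent normal vectors. In this article, we give a short proof based on one exact linear identity. It needs no Hessian, remainder estimate or empirical process theory, and it uses only first moments of the covariates. The printed statement requires a correction: the estimator must be bounded in probability, and a Jacobian must have full rank. We show by examples that the printed assumptions imply neither property, and we prove that the printed conclusion implies both. The short proof therefore covers every case in which the statement is true.

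## 1. Introduction

Estimating HIV incidence from a survey requires telling recent infections from older ones. Surveys such as the Population-based HIV Impact Assessment record informative biomarkers but not the time of infection. Cohort studies do record it, but often publish only grouped counts. Sheng et al. (2021) link the two sources. They average a logistic model over the survey participants in each cell of the published table, and they maximize the resulting likelihood of the counts. Their Theorem 1 gives the consistency and limiting distribution of this estimator.

Several lines of work bear on such a result. Birch (1964) treats multinomial maximum likelihood using only first derivatives, under a strong identifiability condition and a rank condition. His cell probabilities are known functions of the parameter, whereas here they are estimated from a second sample. In that respect the estimator is a maximum simulated likelihood estimator (Lee, 1992), and Armstrong et al. (2015) develop a general U-process theory for the case of shared simulation draws. Balabdaoui and Chen (2026) study a related likelihood that also contains labeled pairs. They derive separate limits for its score and Hessian when the sample sizes grow proportionally.

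Our proof uses the fact that the score is a matrix times the vector of cell residuals. We write the residuals exactly in terms of the estimation error and leave the matrix unexpanded. The likelihood equation then becomes a linear system. This device is borrowed from the generalized method of moments (Hansen, 1982; Newey and McFadden, 1994), and the consistency step follows Wald (1949). Our contribution is the reduction of the whole theorem to these elementary steps, together with the exact conditions under which it holds.

As printed, the theorem is false, so no proof of the literal statement exists. We prove its full conclusion after adding two conditions that the conclusion itself implies. Our statements refer to the arXiv version of Sheng et al. (2021). The appendix containing their proof was not available to us, so we cannot compare the two arguments line by line.

Section 2 sets up the model and states the results, Section 3 gives the counterexamples, and Section 4 is a discussion. The short proof is Appendix A1, which does not depend on the other appendices.

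## 2. Logistic regression from a contingency table and unlabeled data

We describe the two datasets first, then the likelihood, and then the asymptotic results. Limits are taken as $n,m\to\infty$ with no restriction on $n/m$, and $|\cdot|$ is the Euclidean norm.

### 2.1. Statistical models for the two datasets

Let $X\in\mathbb R^p$ have law $\mu_X$ and first coordinate $1$. The binary response satisfies $P(Y=1\mid X)=\sigma(X^\top\beta^*)$, where $\sigma(t)=1/(1+e^{-t})$. The range of a subvector $T$ of $X$ is partitioned into cells $C_1,\dots,C_K$. Write $\pi_k=P(T\in C_k)$, let $\mu_k$ be the law of $X$ given $T\in C_k$, and put

$$
q_k(\beta)=\int\sigma(x^\top\beta)\,d\mu_k,\qquad p_k^{(1)}(\beta)=\pi_kq_k(\beta),\qquad p_k^{(0)}(\beta)=\pi_k\{1-q_k(\beta)\}.
$$

Let $q=(q_1,\dots,q_K)^\top$ and $q^*=q(\beta^*)$. Let $D(\beta)$ be the $K\times p$ Jacobian of $q$, and write $D=D(\beta^*)$.

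The contingency table holds the counts $m_k^{(h)}$ of the events $\{T\in C_k,\,Y=h\}$ among $m$ independent copies of $(X,Y)$. We set

$$
\hat\pi_k=\frac{m_k^{(0)}+m_k^{(1)}}{m},\qquad y_k=\frac{m_k^{(1)}}{m_k^{(0)}+m_k^{(1)}}.
$$

The primary dataset is independent of the table. It consists of $n$ i.i.d. pairs $(X_i,\omega_i)$, where $\omega_i>0$ is an unnormalized sampling weight with $E\omega_i^2<\infty$. Write $I_{ik}=1\{T_i\in C_k\}$. As in Sheng et al. (2021), the two populations agree within cells: there are constants $\rho_k>0$ such that

$$
E\{\omega_iI_{ik}f(X_i)\}=\rho_k\int f\,d\mu_k\quad\text{for all measurable } f\ge0 .
$$

Their theorem does not specify a sampling design. Since its limit depends only on $\mu_X$, $\beta^*$ and the cells, we read it as concerning *simple random sampling*. This is the special case $\omega_i=1$, $X_i\sim\mu_X$.

### 2.2. Likelihood and coefficient estimation

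Let $\hat\mu_k$ put mass $\omega_iI_{ik}/\sum_j\omega_jI_{jk}$ at $X_i$. Define $\hat q(\beta)$ and $\hat D(\beta)$ by using $\hat\mu_k$ in place of $\mu_k$. The likelihood is

$$
L(\beta)=\prod_{k=1}^K\hat q_k(\beta)^{m_k^{(1)}}\{1-\hat q_k(\beta)\}^{m_k^{(0)}}.
$$

The parameter space $\Theta$ is $\mathbb R^p$, or more generally any closed set with $\beta^*$ in its interior. The estimator $\hat\beta$ is any random vector that maximizes $L$ over $\Theta$ with probability tending to one. Under Condition A1 below, all cells are occupied in both datasets with probability tending to one, so conventions for empty cells do not matter.

### 2.3. Consistency and central limit theorem

The conditions of Sheng et al. (2021) are the following.

- **A1** Every $p_k^{(h)}(\beta^*)$ is positive.
- **A2** If $p_k^{(h)}(\beta)=p_k^{(h)}(\beta^*)$ for all $h,k$, then $\beta=\beta^*$. Equivalently, $q(\beta)=q^*$ only at $\beta^*$.
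- **A3** $E|X|^2<\infty$.

Their Theorem 1 asserts that under A1–A3, $\hat\beta\to\beta^*$ in probability and

$$
\hat\beta-\beta^*=H\begin{pmatrix}R_Z\\R_W\end{pmatrix},\qquad 
\begin{pmatrix}\sqrt n\,R_Z\\ \sqrt m\,R_W\end{pmatrix}\xrightarrow{d}N\big(0,\operatorname{Diag}(V_Z,V_W)\big).\tag{1}
$$

Here $R_Z$ and $R_W$ are random vectors of lengths $4K$ and $2K$. The constant matrices $H,V_Z,V_W$ are determined by $\mu_X$, $\beta^*$ and the cells. The two missing conditions are these.

- **A4** $\hat\beta=O_p(1)$.
- **A5** $D$ has rank $p$.

**Remark:** Condition A4 is automatic when $\Theta$ is compact. Condition A5 says that the Fisher information of the table is nonsingular. All of our proofs use A3 only through $E|X|<\infty$.

The sampling errors of the two datasets are the $K$-vectors

$$
Z=\hat q(\beta^*)-q^*,\qquad W=y-q^*.
$$

Define diagonal $K\times K$ matrices $S_Z,S_W$ by

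$$
(S_Z)_{kk}=\frac{E\big[\omega_i^2I_{ik}\{\sigma(X_i^\top\beta^*)-q_k^*\}^2\big]}{\rho_k^2},\qquad (S_W)_{kk}=\frac{q_k^*(1-q_k^*)}{\pi_k}.
$$

Under A5, put $G=(D^\top S_W^{-1}D)^{-1}D^\top S_W^{-1}$.

**Theorem 1.** Under A1–A4, $\hat\beta\to\beta^*$ in probability. If A5 also holds, then (1) holds with

$$
H=(-G,\ 0_{p\times3K},\ G,\ 0_{p\times K}),\quad V_Z=\operatorname{Diag}(S_Z,0_{3K\times3K}),\quad V_W=\operatorname{Diag}(S_W,0_{K\times K}).
$$

Moreover, $R_Z=(Z^\top,0)^\top+o_p(n^{-1/2})$ and $R_W=(W^\top,0)^\top+o_p(m^{-1/2})$. See Appendix A1 for the proof.

Thus $R_Z$ carries the error of the primary dataset and $R_W$ that of the table. The zero blocks serve only to match the dimensions in (1). Under simple random sampling, $(S_Z)_{kk}=\operatorname{Var}_{\mu_k}\{\sigma(X^\top\beta^*)\}/\pi_k$, so all three matrices depend only on $\mu_X$, $\beta^*$ and the cells.

The next result shows that the added conditions exclude no case in which the conclusion holds.

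**Theorem 2.** Assume A1–A3. If (1) holds for some constant matrices $H,V_Z,V_W$, then A4 and A5 hold. See Appendix A2 for the proof.

When $\Theta$ is unbounded, A4 can be verified from the model. It suffices that A2 not fail at infinity, which is the strong identifiability condition of Birch (1964).

**Theorem 3.** Assume A1–A3. Suppose there are $M,\gamma>0$ such that $|q(\beta)-q^*|\ge\gamma$ for all $\beta\in\Theta$ with $|\beta|>M$. Then $L$ has a maximizer with probability tending to one, and A4 holds. See Appendix A3 for the proof.

## 3. Counterexamples

In this section, we show that A1–A3 imply neither part of the printed conclusion. Both examples use simple random sampling, $\Theta=\mathbb R^3$ and $X=(1,T,U)^\top$, with coefficients $\beta=(\beta_0,\beta_1,\beta_2)^\top$. The table covariate $T$ is uniform on $\{1,\dots,K\}$, the cells are $C_k=\{k\}$, and $U$ is a bounded auxiliary covariate. Conditions A1 and A3 are then immediate.

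### 3.1. Failure of the central limit theorem

Take $K=3$ and $\beta^*=(1,0,0)^\top$. Let $U=0$ when $T\le2$, and let $U=\pm1$ with equal probabilities when $T=3$. With $s=\beta_0+3\beta_1$,

$$
q_1=\sigma(\beta_0+\beta_1),\qquad q_2=\sigma(\beta_0+2\beta_1),\qquad q_3=\frac12+\frac{\sinh s}{2(\cosh s+\cosh\beta_2)}.
$$

If $q(\beta)\to q^*$, the first two coordinates force $(\beta_0,\beta_1)\to(1,0)$. The third then forces $\beta_2\to0$. So A2 and the hypothesis of Theorem 3 hold, and $\hat\beta$ is consistent.

However, the last column of $D$ is zero. By Theorem 2, (1) fails for every choice of $H,V_Z,V_W$. Nonstandard rates under singular information are familiar in ordinary likelihood theory (Rotnitzky et al., 2000).

### 3.2. Failure of consistency

Take $K=4$ and $\beta^*=0$. Given $T=k$, let $U$ equal $-k^2$ or $2k^2$ with equal probabilities. Then

$$
q_k(\beta)=\tfrac12\{\sigma(\beta_0+k\beta_1-k^2\beta_2)+\sigma(\beta_0+k\beta_1+2k^2\beta_2)\}.
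$$

This equals $q_k^*=1/2$ exactly when $2\beta_0+2k\beta_1+k^2\beta_2=0$. A quadratic with four roots is zero, so A2 holds. The rows of $D$ are $\frac14(1,k,k^2/2)$, so A5 holds as well.

However, $q(0,0,b)\to q^*$ as $b\to\infty$, so very large coefficients compete with the true ones. Appendix A4 shows that no choice of maximizer is consistent.

## 4. Discussion

The proof of Theorem 1 reduces to the identity $\hat\beta-\beta^*=\hat G(W-Z)$, where $\hat G\to G$ in probability. This simplifies the usual argument in three ways. First, the only central limit theorem needed is for two vectors of cell means. Second, the score is never expanded, so no Hessian is computed and no rate is needed for the estimated Jacobian. Third, the approximation error is a multiplicative factor. There is no additive remainder to divide between the scales $n^{-1/2}$ and $m^{-1/2}$, so all ratios $n/m$ are handled at once.

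The results also bear on applications. Condition A5 requires $p\le K$, which is more restrictive than the count $p\le 2K-1$ in Sheng et al. (2021). Also, if $m/n\to\lambda<\infty$, Theorem 1 gives

$$
\sqrt m(\hat\beta-\beta^*)\xrightarrow{d}N\big(0,\ (D^\top S_W^{-1}D)^{-1}+\lambda\,GS_ZG^\top\big).
$$

Standard errors based on the information of the table alone omit the second term.

## References

Armstrong, T., Gallant, A. R., Hong, H. and Li, H. (2015). The asymptotic distribution of estimators with overlapping simulation draws. Working paper.

Balabdaoui, F. and Chen, J. (2026). Unmatched data augmentation for classification with Linkit regression. arXiv:2611.37587.

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Ann. Math. Statist.* **35** 817–824.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50** 1029–1054.

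Lee, L.-F. (1992). On efficiency of methods of simulated moments and maximum simulated likelihood estimation of discrete response models. *Econometric Theory* **8** 518–552.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4** 2111–2245. North-Holland.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6** 243–284.

Sheng, B., Li, C., Bao, L. and Li, R. (2021). Probabilistic HIV recency classification — a logistic regression without labeled individual level training data. arXiv:2104.05150. Journal version: *Ann. Appl. Stat.* **17** (2023) 108–129.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

Wolfowitz, J. (1954). Generalization of the theorem of Glivenko–Cantelli. *Ann. Math. Statist.* **25** 131–138.

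## Appendix

Unmarked limits of random quantities are in probability.

### A1. Proof of Theorem 1

**Step 1: Cell means.** Let $Y_j$ and $I'_{jk}$ be the responses and cell indicators of the $m$ individuals in the table. Then

$$
Z_k=\frac{n^{-1}\sum_i\omega_iI_{ik}\{\sigma(X_i^\top\beta^*)-q_k^*\}}{n^{-1}\sum_i\omega_iI_{ik}},\qquad 
W_k=\frac{m^{-1}\sum_jI'_{jk}(Y_j-q_k^*)}{\hat\pi_k}.
$$

The denominators tend to $\rho_k$ and $\pi_k$. The numerators are means of centered i.i.d. variables, and they are uncorrelated across $k$ because the cells are disjoint. The datasets are independent, so the central limit theorem and Slutsky's lemma give

$$
(\sqrt n\,Z^\top,\sqrt m\,W^\top)^\top\xrightarrow{d}N\big(0,\operatorname{Diag}(S_Z,S_W)\big).\tag{2}
$$

Both $\sigma$ and $\sigma'$ are 1-Lipschitz with values in $[0,1]$, and $|x|\ge1$. Hence moving $\beta$ by at most $\delta$ changes $\sigma(x^\top\beta)$ and its gradient $\sigma'(x^\top\beta)x$ by at most $g_\delta(x)=|x|\min(1,\delta|x|)$. By dominated convergence, $q$ is continuously differentiable and $\int g_\delta\,d\mu_k\to0$ as $\delta\to0$. Applying the law of large numbers to $g_\delta$, and at the points of a finite $\delta$-net, gives

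$$
\hat q(\beta)\to q(\beta)\quad\text{and}\quad\hat D(\beta)\to D(\beta),\quad\text{uniformly on bounded sets.}\tag{3}
$$

**Step 2: Consistency.** On a bounded set, each $q_k$ stays away from $0$ and $1$. By Step 1, $m^{-1}\log L$ converges uniformly there to the continuous function

$$
\ell(\beta)=\sum_k\pi_k\big[q_k^*\log q_k(\beta)+(1-q_k^*)\log\{1-q_k(\beta)\}\big].
$$

The $k$th term is largest exactly when $q_k(\beta)=q_k^*$. By A2, $\beta^*$ is the only maximizer of $\ell$. So the maximum of $\ell$ on a compact shell $\{\varepsilon\le|\beta-\beta^*|\le M\}$ is below $\ell(\beta^*)$, and the probability that $\hat\beta$ lies in this shell tends to zero. By A4, $\limsup P(|\hat\beta-\beta^*|>M)$ is arbitrarily small for large $M$. Thus $\hat\beta\to\beta^*$.

**Step 3: The linear identity.** The fundamental theorem of calculus gives

$$
y-\hat q(\hat\beta)=W-Z-B(\hat\beta-\beta^*),\qquad B=\int_0^1\hat D\big(\beta^*+t(\hat\beta-\beta^*)\big)\,dt.\tag{4}
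$$

With probability tending to one, $\hat\beta$ is an interior maximizer. The gradient of $m^{-1}\log L$ then vanishes at $\hat\beta$, which reads

$$
\Gamma\{y-\hat q(\hat\beta)\}=0,\qquad \Gamma=\hat D(\hat\beta)^\top\operatorname{Diag}\left(\frac{\hat\pi_k}{\hat q_k(\hat\beta)\{1-\hat q_k(\hat\beta)\}}\right).
$$

By (3) and consistency, $B\to D$ and $\Gamma\to D^\top S_W^{-1}$. By A5, $\Gamma B$ is invertible with probability tending to one. Multiplying (4) by $\Gamma$ shows that, on an event $\mathcal E$ with $P(\mathcal E)\to1$,

$$
\hat\beta-\beta^*=\hat G(W-Z),\qquad \hat G=(\Gamma B)^{-1}\Gamma\to G.\tag{5}
$$

**Step 4: The constant matrix.** Put $Q=I_K+D(\hat G-G)$. Then $Q\to I_K$, and $GQ=\hat G$ because $GD=I_p$. On $\mathcal E$, let $R_Z$ and $R_W$ be $QZ$ and $QW$, padded with zeros. Off $\mathcal E$, let them be $0$ and $D(\hat\beta-\beta^*)$, padded likewise. By (5) and $GD=I_p$, the equality in (1) holds everywhere. The limit in (1) and the last assertion of the theorem follow from (2) and Slutsky's lemma. ∎

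### A2. Proof of Theorem 2

The first lemma comes from the standard quadratic bounds on the Kullback–Leibler divergence.

**Lemma 1.** There is a constant $c\ge1$ such that, with probability tending to one, for all $\beta,\beta'$,

$$
L(\beta')\ge L(\beta)\quad\Longrightarrow\quad|\hat q(\beta')-y|\le c\,|\hat q(\beta)-y|.
$$

*Proof.* Choose $\delta>0$ with $\pi_k>\delta$ and $2\delta<q_k^*<1-2\delta$ for all $k$. With probability tending to one, $\hat\pi_k$ and $y_k$ satisfy the same bounds. Up to a term free of $\beta$, $-m^{-1}\log L(\beta)$ equals

$$
F(\beta)=\sum_k\hat\pi_k\int_{y_k}^{\hat q_k(\beta)}\frac{t-y_k}{t(1-t)}\,dt.
$$

Since $t(1-t)\le1/4$, we have $F(\beta')\ge2\delta|\hat q(\beta')-y|^2$. If $|\hat q(\beta)-y|\le\delta$, then $t(1-t)\ge\delta/2$ in the integrals defining $F(\beta)$, so $F(\beta)\le|\hat q(\beta)-y|^2/\delta$. If $|\hat q(\beta)-y|>\delta$, use the trivial bound $|\hat q(\beta')-y|\le\sqrt K$. In both cases $c=\sqrt K/\delta$ works. ∎

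The second lemma says that the usual rate fails when the fitted probabilities can move orthogonally to the columns of $D$.

**Lemma 2.** Let $n=m\to\infty$ along some sequence, and let $u$ be a unit vector with $u^\top D=0$. Suppose that $\liminf P(E_\eta)>0$ for every $\eta>0$, where

$$
E_\eta=\Big\{\big|\sqrt m\{\hat q(\beta)-\hat q(\beta^*)\}-u\big|<\eta\ \text{ for some }\beta\in\Theta\Big\}.
$$

Then $\sqrt m(\hat\beta-\beta^*)$ is not $O_p(1)$.

*Proof.* Take $\eta=1/(4c)$. By (2), there is an $M$ such that $\liminf P(E_\eta\cap\{|\sqrt m\,Z|\le M\})>0$. This event depends only on the primary dataset.

The vector $\sqrt m\,W$ is independent of that dataset and has a nondegenerate normal limit. Every ball of radius $\eta$ centered in $\{|z|\le M+1\}$ contains one of finitely many fixed balls of radius $\eta/2$. So for large $m$, the probability that $\sqrt m\,W$ falls in such a ball is bounded below, uniformly in the center. Conditioning on the primary dataset and taking the center $u+\sqrt m\,Z$, we find that

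$$
E'=E_\eta\cap\{|\sqrt m(W-Z)-u|<\eta\}
$$

satisfies $\liminf P(E')>0$.

On $E'$, some $\beta\in\Theta$ has $\sqrt m\,|\hat q(\beta)-y|<2\eta$. By Lemma 1, $\sqrt m\,|\hat q(\hat\beta)-y|\le1/2$ on $E'$, apart from an event of vanishing probability.

Now suppose that $\sqrt m(\hat\beta-\beta^*)=O_p(1)$. Then $u^\top B\to u^\top D=0$ by (3), and (4) gives

$$
\sqrt m\,u^\top\{y-\hat q(\hat\beta)\}=\sqrt m\,u^\top(W-Z)+o_p(1).
$$

On $E'$, the first term on the right exceeds $1-\eta\ge3/4$. This contradicts the bound $1/2$. ∎

*Proof of the theorem.* By (1), $\hat\beta-\beta^*=O_p(n^{-1/2}+m^{-1/2})$. In particular, A4 holds.

Suppose that $D$ has rank $r<p$, and let $\Pi$ be the orthogonal projection onto its column space. The $C^1$ map $\beta\mapsto\Pi\{q(\beta)-q^*\}$ into that space has a surjective derivative at $\beta^*$. By the implicit function theorem, its zero set near $\beta^*$ is a manifold of dimension $p-r\ge1$.

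Choose points $b_j\ne\beta^*$ of $\Theta$ in this zero set with $b_j\to\beta^*$. The numbers $\delta_j=|q(b_j)-q^*|$ tend to zero, and they are positive by A2. Along a subsequence, $\{q(b_j)-q^*\}/\delta_j$ converges to a unit vector $u$ with $u^\top D=0$. Take $n=m=\lceil\delta_j^{-2}\rceil$, so that $\sqrt m\{q(b_j)-q^*\}\to u$.

Put $h_j(x)=\sigma(x^\top b_j)-\sigma(x^\top\beta^*)$. Then

$$
\sqrt n\int h_j\,d(\hat\mu_k-\mu_k)=\frac{n^{-1/2}\sum_i\omega_iI_{ik}\{h_j(X_i)-\int h_j\,d\mu_k\}}{n^{-1}\sum_i\omega_iI_{ik}}.
$$

The numerator is centered. Its variance tends to zero by dominated convergence, since $|h_j|\le1$, $h_j\to0$ pointwise and $E\omega_i^2<\infty$. Hence $\sqrt m\{\hat q(b_j)-\hat q(\beta^*)\}\to u$, and $P(E_\eta)\to1$ for every $\eta>0$. Lemma 2 now contradicts the rate implied by (1). Therefore A5 holds. ∎

### A3. Proof of Theorem 3

We first show that

$$
\sup_{\beta\in\mathbb R^p}|\hat q(\beta)-q(\beta)|\to0.\tag{6}
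$$

This is an analogue of the Glivenko–Cantelli theorem for half-spaces, which goes back to Wolfowitz (1954). We prove it directly by a covering argument of Wald's type.

Fix $k$ and write $f_\beta(x)=\sigma(x^\top\beta)$. For a linear subspace $\mathcal V$ of $\mathbb R^p$, put

$$
\Delta(\mathcal V)=\sup_{\beta\in\mathbb R^p}\Big|\int_{\mathcal V}f_\beta\,d(\hat\mu_k-\mu_k)\Big|.
$$

Projecting $\beta$ onto $\mathcal V$ shows that the supremum may be taken over $\beta\in\mathcal V$. We prove $\Delta(\mathcal V)\to0$ by induction on $\dim\mathcal V$. The subspace $\{0\}$ carries no mass, which settles dimension zero.

Otherwise, compactify $\mathcal V$ to a closed ball by adding a point at infinity in each unit direction $v$. For a finite point $z$, set $\mathcal V_z=\{0\}$. For the point $z$ at infinity in direction $v$, set $\mathcal V_z=\mathcal V\cap v^\perp$. In either case $\mathcal V_z$ has smaller dimension than $\mathcal V$, and $f_\beta(x)$ converges as $\beta\to z$ for each $x\in\mathcal V\setminus\mathcal V_z$.

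Fix $\varepsilon>0$. By dominated convergence, $z$ has an open neighborhood $N$ whose oscillation $\phi_N=\sup_{\beta,\beta'\in N\cap\mathcal V}|f_\beta-f_{\beta'}|$ satisfies $\int_{\mathcal V\setminus\mathcal V_z}\phi_N\,d\mu_k<\varepsilon$. Fix $b\in N\cap\mathcal V$. For every $\beta\in N\cap\mathcal V$,

$$
\Big|\int_{\mathcal V}f_\beta\,d(\hat\mu_k-\mu_k)\Big|\le\Delta(\mathcal V_z)+\Big|\int_{\mathcal V\setminus\mathcal V_z}f_b\,d(\hat\mu_k-\mu_k)\Big|+\int_{\mathcal V\setminus\mathcal V_z}\phi_N\,d(\hat\mu_k+\mu_k).
$$

By the induction hypothesis and the law of large numbers, the right side is at most $2\varepsilon+o_p(1)$. Finitely many such neighborhoods cover the ball, so $\Delta(\mathcal V)\to0$. Taking $\mathcal V=\mathbb R^p$ proves (6).

By Lemma 1, (2) and (6), with probability tending to one, every $\beta\in\Theta$ with $L(\beta)\ge L(\beta^*)$ satisfies

$$
|q(\beta)-q^*|\le\sup_b|\hat q(b)-q(b)|+c\,|Z-W|+|W|<\gamma.
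$$

These $\beta$ then form a nonempty closed subset of $\{|\beta|\le M\}$. Hence $L$ attains its maximum over $\Theta$, and every maximizer has norm at most $M$. ∎

### A4. Inconsistency in Section 3.2

Take $n=m$. Since $D$ is a $4\times3$ matrix, there is a unit vector $u$ with $u^\top D=0$. Let $\xi_k$ be the fraction of primary observations in cell $k$ that have $U>0$. Then $\hat q(\beta^*)=q^*$ exactly, and for each sample with no empty cell, $\hat q(0,0,b)\to\xi$ as $b\to\infty$.

As in (2), $\sqrt n(\xi-q^*)\xrightarrow{d}N(0,I_4)$. So $E_\eta$ contains the event $\{|\sqrt n(\xi-q^*)-u|<\eta\}$, whose probability has a positive limit. By Lemma 2, $\sqrt m(\hat\beta-\beta^*)$ is not $O_p(1)$.

Conditions A1–A3 and A5 hold in this example, so Theorem 1 shows that A4 fails. Thus no estimator that maximizes $L$ with probability tending to one is bounded in probability, and in particular none is consistent. ∎
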